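# NEAR-OPTIMAL COARSENING BY COMPATIBLE RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that compatible relaxation can select nearly optimal coarse grids for any symmetric positive definite matrix of order $n$. Grids are judged by the measure of Falgout and Vassilevski, which bounds two-grid convergence with ideal interpolation. For a diagonal smoother, suppose that some set of $k$ coarse points has measure at most $K$. Given $k$, $K$ and $0<\varepsilon\le1$, a randomized algorithm finds at most $(1+\varepsilon)k$ points with measure $O(K^2/\varepsilon^2)$. The number of relaxation sweeps is polynomial in $K$, $1/\varepsilon$ and $\log n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can lower either exponent 2. The algorithm also competes with arbitrary coarse spaces of dimension $k$, with the bound $O(Kn/(k\varepsilon^2))$. A bound of this second type holds for general smoothers in factored form, with coarse variables adapted to the smoother.

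**Key words.** algebraic multigrid, compatible relaxation, coarse-grid selection, hardness of approximation

## 1. Introduction

An algebraic multigrid (AMG) method has to choose its own coarse grid. Brandt [5] proposed to judge a candidate grid by *compatible relaxation*, that is, by relaxing with the coarse variables frozen. Falgout and Vassilevski [12] justified this proposal. They attached to each coarse grid a measure $\mu^\star$ that bounds the two-grid convergence factor with ideal interpolation, and proved that fast compatible relaxation makes $\mu^\star$ small. They also outlined a coarsening algorithm that repeatedly adds points at which relaxation is slow. Algorithms of this kind were developed by Livne [15] and by Brannick and Falgout [7].

This theory certifies a grid once it has been found. It says nothing about the size of the grid, and relaxation can always be made fast by freezing enough points. The real task is to find a good grid that is about as small as possible.

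Exact versions of this task are hard. MacLachlan and Saad [16] showed this for a formulation based on diagonal dominance, and Zhou, Wang, Li and Zhang [22] for the smallest eigenvalue of a grounded graph Laplacian. Available methods include greedy selection [10, 16] and simulated annealing [21]. Brannick et al. [6] studied the optimal coarse space, which is spanned by eigenvectors, and observed that it can be much better than ideal interpolation from a given grid. To our knowledge, no coarsening algorithm for general symmetric positive definite (SPD) matrices has been shown to approach the best grid in both size and measure, with losses independent of $n$.

We give such an algorithm and show that its exponents are optimal. Take a diagonal smoother, and suppose that some $k$ points have $\mu^\star\le K$. With probability at least $0.9$, the algorithm returns a grid $\mathcal C$ with

$$|\mathcal C|\le(1+\varepsilon)k,\qquad \mu^\star=O(K^2/\varepsilon^2). \tag{1.1}$$

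It accesses the matrix only through relaxation sweeps. For fixed $K$ and $\varepsilon$, its cost is linear in the number of nonzeros, up to logarithms. No M-matrix property, element matrices or geometry are needed.

The squaring of $K$ is unavoidable unless $\mathrm P=\mathrm{NP}$ (or $\mathrm{NP}\subseteq\mathrm{BPP}$, for randomized algorithms). This holds even for sparse matrices and with any fixed multiple of $k$ points. The exponent of $\varepsilon$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for $K=4$. The matrices in this second result have dense blocks.

The algorithm also competes with the optimal coarse space. If any two-grid method with this smoother and a fixed coarsening ratio converges uniformly, then compatible relaxation finds a C/F splitting, with almost the same ratio, whose ideal interpolation also gives uniform convergence. All of our results concern the choice of the grid, which is condition **C1** of [12]. We do not construct sparse interpolation or analyze multilevel cycles.

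Several ideas come from outside multigrid. The mere existence of a splitting that competes with the optimal coarse space is essentially the restricted invertibility theorem [4, 18]. The barrier method behind that theorem [3, 18], and its randomized form in [11], select one point at a time. Rounding a semidefinite program by related methods is familiar in experimental design [1]. Our algorithm selects points in large batches. Its first sampling phase is a shifted block form of randomly pivoted Cholesky [8]. Its second is analyzed with a potential due to Lee and Sun [14], whose fast sparsification algorithm selects a constant multiple of the dimension, rather than $1+\varepsilon$ times it.

Section 2 introduces two computable lower bounds for the best measure. Section 3 shows that their product can be attained, up to a factor $O(\varepsilon^{-2})$. Section 4 achieves this by compatible relaxation and treats general smoothers. Section 5 gives the two families of examples that prove optimality.

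## 2. Two Computable Measures

We write $B\preceq B'$ when $B'-B$ is positive semidefinite. Eigenvalues are listed in increasing order. The letter $c$, with or without a subscript, denotes a positive constant.

We first recall what we need from [12]. Let $R$ define the coarse variables, let the columns of $S$ be a basis of its kernel, and let $Q=PR$ with $RP=I$. For SPD matrices $A$ and $X$, set

$$\mu_X(Q,\mathbf e)=\frac{\|(I-Q)\mathbf e\|_X^2}{\|\mathbf e\|_A^2}.$$

By [12, Theorem 3.1],

$$\mu_X^\star:=\min_P\max_{\mathbf e\ne0}\mu_X(PR,\mathbf e)=\frac1{\lambda_{\min}\big((S^TXS)^{-1}S^TAS\big)}, \tag{2.1}$$

and the minimum is attained by the ideal interpolation $P_\star$. Let $M$ be a convergent smoother with $M(M+M^T-A)^{-1}M^T\preceq X$. By [12, Theorem 2.2], the two-grid method with $P_\star$ and one smoothing step has $A$-norm convergence factor at most $(1-1/\mu_X^\star)^{1/2}$. If $M$ is symmetric and $A\preceq M$, one may take $X=M$.

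Until Section 4.4, $M=X$ is diagonal and $A\preceq M$, as for suitably damped Jacobi relaxation. After diagonal scaling,

$$M=I,\qquad 0\preceq A\preceq I.$$

We allow $A$ to be singular, since this is needed in Section 4.4. Its eigenvalues are $\lambda_1\le\dots\le\lambda_n$. A coarse grid is a set $\mathcal C\subseteq\{1,\dots,n\}$ with complement $\mathcal F$, and the subscript $ff$ denotes the principal submatrix on $\mathcal F$. The measure (2.1) and its best value are

$$\mu(\mathcal C)=\frac1{\lambda_{\min}(A_{ff})},\qquad \mu_k=\min_{|\mathcal C|\le k}\mu(\mathcal C),\qquad 1\le k<n.$$

We put $\mu(\mathcal C)=0$ if $\mathcal F$ is empty. Otherwise compatible relaxation has convergence factor $1-1/\mu(\mathcal C)$.

A *fractional grid* is a diagonal matrix $Y$ with $0\preceq Y\preceq I$ and $\operatorname{tr}Y\le k$. It penalizes the unknowns instead of freezing them. We say that it has *value* $\theta>0$ if $A+Y\succeq\theta I$. The largest possible value $\theta_k$ is the optimum of a semidefinite program. The choice $Y=(k/n)I$ shows that $\theta_k\ge k/n$.

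**Lemma 2.1.** *We have $\mu_k\ge1/\lambda_{k+1}$ and $\mu_k\ge1/(3\theta_k)$.*

*Proof.* The first bound is Cauchy interlacing. For the second, assume $\mu_k<\infty$ and take an optimal grid. Split $\mathbf u=\mathbf u_f+\mathbf u_c$ into its parts supported on $\mathcal F$ and $\mathcal C$. Since $A\preceq I$,

$$\|\mathbf u_f\|^2\le\mu_k\|\mathbf u-\mathbf u_c\|_A^2\le2\mu_k\big(\|\mathbf u\|_A^2+\|\mathbf u_c\|^2\big).$$

As $\mu_k\ge1$, this gives $\|\mathbf u\|^2\le3\mu_k(\|\mathbf u\|_A^2+\|\mathbf u_c\|^2)$. Hence the indicator matrix of $\mathcal C$ has value $1/(3\mu_k)$. □

The first bound counts the slow modes, while the second accounts for where they are located. We combine them by a diagonal scaling. Fix $0<\lambda\le\lambda_{k+1}$ and a fractional grid $Y$ of value $\theta$, and define

$$H=\frac\lambda2\Big(Y+\frac knI\Big),\qquad B=H^{-1/2}AH^{-1/2}. \tag{2.2}$$

Since $\lambda\le1$,

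$$\frac{\lambda k}{2n}I\preceq H\preceq I,\qquad \operatorname{tr}H\le\lambda k,\qquad A+H\succeq\frac{\lambda\theta}2I. \tag{2.3}$$

**Lemma 2.2.** *For every $s>0$,*

$$\operatorname{tr}(B+sI)^{-1}<k+k/s. \tag{2.4}$$

*If a grid satisfies $B_{ff}\succeq\beta I$ with $\beta>0$, then*

$$\mu(\mathcal C)\le\frac{2(1+1/\beta)}{\lambda\theta}. \tag{2.5}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the first $k$ eigenvectors of $A$. Then $A+\lambda\Pi\succeq\lambda I$, so $B$ dominates $\lambda H^{-1}$ after a perturbation of rank $k$. By Weyl's inequality, $\lambda_{k+j}(B)\ge\lambda_j(\lambda H^{-1})$. The first $k$ eigenvalues of $B$ contribute at most $k/s$ to the trace in (2.4). The others contribute less than $\operatorname{tr}H/\lambda\le k$.

For (2.5), the hypothesis says that $H_{ff}\preceq A_{ff}/\beta$. Insert this into the last inequality of (2.3). □

## 3. Rounding a Fractional Grid

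By Lemma 2.2, it suffices to delete slightly more than $k$ rows and columns of $B$ so that the remaining matrix is bounded below. We first do this one point at a time. The proof adapts the lower-barrier argument of [3, 18].

**Theorem 3.1.** *Let $0<\varepsilon\le1$, with $\varepsilon k$ an integer. Given $\lambda$ and $Y$ as in (2.2), a deterministic polynomial-time algorithm finds a grid with*

$$|\mathcal C|\le(1+\varepsilon)k,\qquad \mu(\mathcal C)\le\frac{14}{\varepsilon^2\lambda\theta}.$$

*Proof.* Start with $\mathcal C=\emptyset$ and $s=\varepsilon/2$, and put $\Phi=k(1+2/\varepsilon)$. We maintain the property that $\Gamma=(B_{ff}+sI)^{-1}$ is SPD with $\operatorname{tr}\Gamma<\Phi$. It holds initially by (2.4).

Lower $s$ by $1/\Phi$. Every eigenvalue $\gamma_j$ of $\Gamma$ is less than $\Phi$, so the new inverse $\Gamma'$ is SPD. Its eigenvalues satisfy $\gamma_j'=\gamma_j+\gamma_j\gamma_j'/\Phi$, and the trace has grown by $g=\Phi^{-1}\sum\gamma_j\gamma_j'$. By the Cauchy–Schwarz inequality,

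$$\operatorname{tr}\Gamma'^2=\sum\gamma_j\gamma_j'+\frac1\Phi\sum\gamma_j\gamma_j'^2\ge g\Phi+\frac{g^2\Phi}{\operatorname{tr}\Gamma}\ge g(\operatorname{tr}\Gamma+g)=g\operatorname{tr}\Gamma'.$$

Moving a point $i$ to $\mathcal C$ replaces $\Gamma'$ by a Schur complement and lowers its trace by $(\Gamma'^2)_{ii}/\Gamma'_{ii}$. The largest of these ratios is at least $g$. Moving that point restores the property.

If $\mathcal F$ becomes empty, we are done. Otherwise, after $(1+\varepsilon)k$ steps,

$$-s=\frac{(1+\varepsilon)k}\Phi-\frac\varepsilon2=\frac{\varepsilon^2}{2(2+\varepsilon)}\ge\frac{\varepsilon^2}6.$$

Now apply (2.5). □

**Corollary 3.2.** *Let $\varepsilon$ be as in Theorem 3.1. Given $K\ge\mu_k$, a grid with at most $(1+\varepsilon)k$ points and measure at most $84K^2/\varepsilon^2$ can be found in deterministic polynomial time.*

*Proof.* Since $\theta_k\ge1/n$, semidefinite programming finds a fractional grid of value $\theta_k/2$ in polynomial time. By Lemma 2.1, we may take $\lambda=1/K$ and $\theta=1/(6K)$. □

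This procedure is far more expensive than solving the linear system. We next replace both of its parts by relaxation.

## 4. Coarsening by Compatible Relaxation

A *sweep* is one product with $A$, or with a principal submatrix, together with $O(n)$ further operations. We assume exact arithmetic in this section. The notation $\widetilde O$ hides powers of the logarithms of $n$, of the inverse failure probability, and of the parameters that appear in the bound.

### 4.1. What Relaxation Measures

Let $G$ be symmetric and let $\mathbf x$ be a standard Gaussian vector. Then $(G\mathbf x)_i$ is Gaussian with variance $(G^2)_{ii}$. By the chi-square tail bounds, the mean squares over $O(\eta^{-2}\log(n/\delta))$ independent vectors give all these variances to relative accuracy $\eta$, with probability $1-\delta$.

We apply this standard estimator to compatible relaxation for the shifted matrix $A+sH$:

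$$\mathbf e_{j+1}=(I-\tfrac12N)\mathbf e_j,\qquad N=A_{ff}+sH_{ff}. \tag{4.1}$$

For a polynomial $p$ of degree $\nu$, the vector $p(N)\mathbf e_0$ is a linear combination of $\mathbf e_0,\dots,\mathbf e_\nu$.

**Lemma 4.1.** *Let $|s|\le1$ and $0<\eta\le1$. Suppose that $\Gamma=(B_{ff}+sI)^{-1}$ is SPD and that $\|\Gamma\|\le\Lambda$ for a given $\Lambda\ge1$. With any prescribed failure probability, upper estimates of all $\Gamma_{ii}$ and $(\Gamma^2)_{ii}$, accurate to a factor $1+\eta$, can be computed in $\widetilde O\big(\eta^{-2}\sqrt{\Lambda/(\lambda\theta)}\big)$ sweeps.*

*Proof.* We have $\Gamma=H_{ff}^{1/2}N^{-1}H_{ff}^{1/2}$ and $H_{ff}\preceq\Lambda N$. By (2.3),

$$\frac{\lambda\theta}2I\preceq N+(1-s)H_{ff}\preceq3\Lambda N.$$

So the spectrum of $N$ lies in $[a,2]$, where $a=\lambda\theta/(6\Lambda)$. On this interval, $x^{-1/2}$ and $x^{-1}$ have Chebyshev approximations $p_1$ and $p_2$ with error $\tau$ and degree $O(a^{-1/2}\log(1/(a\tau)))$.

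Since $\Gamma_{ii}=H_{ii}(N^{-1})_{ii}$, the choice $G=p_1(N)$ gives the first set of estimates. For the second, take $G=H_{ff}^{1/2}p_2(N)H_{ff}^{1/2}$. Its rows differ from those of $\Gamma$ by at most $\tau$ in norm, while row $i$ of $\Gamma$ has norm at least $\Gamma_{ii}\ge\lambda/(4n)$. Thus it suffices to let $\tau$ be a small multiple of $\eta\lambda/n$. A slight upward scaling makes the estimates one-sided. □

Relaxation also finds a fractional grid. The next proof is an instance of the matrix multiplicative weights method [2]. It repeatedly penalizes the $k$ points where the relaxed error is largest.

**Lemma 4.2.** *Given $K\ge\mu_k$, a fractional grid of value $1/(24K)$ can be computed with probability $0.99$ in $\widetilde O(K^2)$ sweeps.*

*Proof.* Let $t_0=\lceil48K\ln n\rceil$. For $t=1,\dots,t_0$, estimate the diagonal of

$$E_t=\exp\Big(-\frac12\sum_{j<t}(A+Y_j)\Big)$$

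from above, within a factor 2. Let $Y_t$ be the indicator matrix of the $k$ largest estimates. Then $\operatorname{tr}E_tY_t\ge\frac12\operatorname{tr}E_tY$ for every fractional grid $Y$. Lemma 2.1 therefore gives

$$\operatorname{tr}E_t(A+Y_t)\ge\frac{\operatorname{tr}E_t}{6K}.$$

The Golden–Thompson inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$ yield

$$\operatorname{tr}E_{t+1}\le\operatorname{tr}E_t\big(I-\tfrac14(A+Y_t)\big)\le\Big(1-\frac1{24K}\Big)\operatorname{tr}E_t.$$

If $Y$ is the average of the $Y_t$, it follows that

$$\lambda_{\min}(A+Y)\ge\frac1{12K}-\frac{2\ln n}{t_0}\ge\frac1{24K}.$$

The exponent of $E_t^{1/2}$ has norm at most $t_0/2$. A Taylor polynomial of degree $O(t_0)$ approximates this matrix with small relative error on its whole spectrum, and can serve as $G$. Each of the $t_0$ steps thus costs $\widetilde O(K)$ sweeps. □

### 4.2. Adding Many Points at Once

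In the next two lemmas, $W$ is an SPD matrix. Each index $i$ is deleted independently with probability $p_i$, and $W'$ is the remaining principal submatrix. For a positive decreasing function $f$, interlacing shows that further deletions can only lower $\operatorname{tr}f(W')$. Hence, in both proofs, we may assume that $p_i$ equals its stated lower bound.

**Lemma 4.3.** *Let $U=W^{-1}\preceq I$ and $0<\eta<1$. If $p_i\ge\eta U_{ii}$, then*

$$\mathbb E\operatorname{tr}(W')^{-1}\le\operatorname{tr}U-\eta(1-\eta)\operatorname{tr}U^2.$$

*Proof.* Let $\mathbf z_i$ be the columns of $U^{1/2}$, and let $\Pi$ be the orthogonal projector onto the span of those with deleted indices. Since $(W')^{-1}$ is a Schur complement of their Gram matrix $U$, its trace is $\operatorname{tr}U-\operatorname{tr}\Pi U$.

Let $V$ be the sum of $\mathbf z_i\mathbf z_i^T/U_{ii}$ over the deleted indices. The summands are projectors, so independence gives

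$$\mathbb EV=\eta U,\qquad \mathbb EV^2\preceq\eta U+\eta^2U^2.$$

The matrices $V$ and $\Pi$ have the same range, and $2x-x^2\le1$. Thus $\Pi\succeq2V-V^2$, and $\mathbb E\Pi\succeq\eta U-\eta^2U^2\succeq\eta(1-\eta)U$. □

Lemma 4.3 will remove most slow modes at a price of almost exactly one point each. To remove the rest, we need a potential that reacts strongly to a single small eigenvalue. Following [14], we use an exponential of the inverse. For $x>0$, define

$$\phi(x)=e^{1/x}-1,\qquad \psi(x)=-\phi'(x),\qquad \chi(x)=x^{-1}+x^{-2}.$$

The algorithm will only evaluate $\chi$.

**Lemma 4.4.** *Let $b>0$ satisfy $32b\|\chi(W)\|\le1$. If $p_i\ge32b\,\chi(W)_{ii}$, then*

$$\mathbb E\operatorname{tr}\phi(W')\le\operatorname{tr}\phi(W+bI).$$

*Proof.* Let $\Delta$ be diagonal, with $\Delta_{ii}=1/(16\chi(W)_{ii})$ if $i$ is deleted and $\Delta_{ii}=0$ otherwise. Then $\mathbb E\Delta=2bI$. Put $f(t)=\operatorname{tr}\phi(W+t\Delta)$. Since $W'$ is a principal submatrix of $W+\Delta$, interlacing gives $\operatorname{tr}\phi(W')\le f(1)$.

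Stahl's theorem [19] states that, for symmetric $W$ and positive semidefinite $\Delta$, the function $t\mapsto\operatorname{tr}e^{-W-t\Delta}$ is the Laplace transform of a positive measure on $[0,\infty)$. The function $\phi(x)=\sum_{j\ge1}x^{-j}/j!$ is a positive mixture of the exponentials $e^{-\tau x}$, $\tau>0$. So $f$ is also such a Laplace transform. In particular $f'''\le0$, and

$$f(1)\le f(0)-\operatorname{tr}\psi(W)\Delta+\tfrac12f''(0). \tag{4.2}$$

Let $x_j$ be the eigenvalues of $W$, and let $\hat\Delta$ represent $\Delta$ in an orthonormal eigenbasis. The second derivative is

$$f''(0)=\sum_{j,l}\frac{\psi(x_j)-\psi(x_l)}{x_l-x_j}\,\hat\Delta_{jl}^2,$$

where the quotient means $\phi''(x_j)$ if $x_j=x_l$. For arguments $x\le y$, the quotient is at most $4\psi(x)\chi(y)$. Indeed, if $y\ge2x$, it is at most $2\psi(x)/y$. If $y\le2x$, it is at most $\phi''(x)=\psi(x)(2/x+1/x^2)\le4\psi(x)\chi(y)$. Consequently,

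$$f''(0)\le8\operatorname{tr}\big(\psi(W)\Delta\chi(W)\Delta\big).$$

The diagonal entries of $\Delta$ are independent, with variances at most $b/(8\chi(W)_{ii})$. Hence

$$\mathbb E\operatorname{tr}\big(\psi(W)\Delta\chi(W)\Delta\big)\le4b^2\operatorname{tr}\psi(W)\chi(W)+\frac b8\operatorname{tr}\psi(W)\le\frac b4\operatorname{tr}\psi(W).$$

Taking expectations in (4.2) gives $\mathbb Ef(1)\le\operatorname{tr}\phi(W)-b\operatorname{tr}\psi(W)$. By convexity of $\phi$, this is at most $\operatorname{tr}\phi(W+bI)$. □

Inequality (4.2) requires no bound on $\|\Delta\|$. This is what lets us avoid a matrix concentration inequality, which would cost a factor $\log n$ in the number of points.

### 4.3. The Algorithm

Let $H$ and $B$ be given by (2.2), and set

$$\eta=10^{-5}\varepsilon,\qquad L=\lceil\ln(1+2000n/\varepsilon)\rceil,\qquad b=\frac1{384L^2}.$$

Below, $\Gamma=(B_{ff}+sI)^{-1}$ always refers to the current grid and shift. Its diagonal and that of its square are replaced by the upper estimates of Lemma 4.1, with $\Lambda=6L/\eta^2$. One *run* consists of the following steps.

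1. Set $\mathcal C=\emptyset$ and $s=\eta$.
2. Repeat $\lceil\eta^{-1}\ln(1/\eta)\rceil$ times: replace $s$ by $(1-\eta)s$, and then move each $i\in\mathcal F$ to $\mathcal C$ independently with probability $\eta s\Gamma_{ii}$.
3. Set $\sigma=s$.
4. Repeat $2/b$ times: replace $s$ by $s-b\sigma$, and then move each $i\in\mathcal F$ to $\mathcal C$ independently with probability $32b(\sigma\Gamma+\sigma^2\Gamma^2)_{ii}$.

Probabilities are truncated at 1. The algorithm makes $\lceil20/\varepsilon\rceil$ independent runs and returns the smallest grid.

As in [12, Section 5.3], points are added where compatible relaxation leaves a large error. Here they are drawn in proportion to a mean square error, and the shift is lowered gradually.

**Theorem 4.5.** *Let $0\preceq A\preceq I$, $1\le k<n$, $0<\varepsilon\le1$ and $K\ge1$ be given, and set $\lambda=1/K$. In each case below, with probability at least $0.9$, the algorithm returns a grid with $|\mathcal C|\le(1+\varepsilon)k$ and the stated measure. The constant $c$ is absolute.*

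*(i) If $\mu_k\le K$ and $Y$ is computed by Lemma 4.2, then*

$$\mu(\mathcal C)\le cK^2/\varepsilon^2.$$

*The total cost is $\widetilde O(K^2+K\varepsilon^{-5})$ sweeps.*

*(ii) If $\lambda_{k+1}\ge1/K$ and $Y=(k/n)I$, then*

$$\mu(\mathcal C)\le cKn/(k\varepsilon^2).$$

*The total cost is $\widetilde O\big((Kn/k)^{1/2}\varepsilon^{-5}\big)$ sweeps.*

*Proof.* Fix a fractional grid of value $\theta$, where $\theta=1/(24K)$ in case (i) and $\theta=k/n$ in case (ii). We first analyze a run in which any inaccurate estimate is replaced by the exact value.

*Step 2.* Let $d=s\operatorname{tr}\Gamma$. Its initial value is at most $(1+\eta)k$, by (2.4). Consider one round, and let $U=s\Gamma\preceq I$ be the matrix just after $s$ is lowered. An eigenvalue $u$ of $U$ had the value $u/(1-\eta(1-u))$ before the shift. Therefore the value of $d$ at the start of the round satisfies

$$\operatorname{tr}U+\eta(\operatorname{tr}U-\operatorname{tr}U^2)\le d\le\frac{\operatorname{tr}U}{1-\eta}.$$

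Let $d'$ be its value at the end of the round. Lemma 4.3 gives, conditionally on the past,

$$d-\mathbb Ed'\ge\eta\operatorname{tr}U-\eta^2\operatorname{tr}U^2\ge\eta(1-\eta)\operatorname{tr}U\ge\eta(1-\eta)^2d. \tag{4.3}$$

The expected number of points added in the round is at most $\eta(1+\eta)\operatorname{tr}U$. Summing (4.3) over the rounds, the expected number added in step 2 is at most

$$\frac{(1+\eta)^2}{1-\eta}\,k\le(1+4\eta)k.$$

Let $d_1$ be the final value of $d$. Since $\eta^{-2\eta}\le e^{2/e}<2.1$, the last bound in (4.3) and the number of rounds give

$$\mathbb Ed_1\le\eta^{1-2\eta}(1+\eta)k\le3\eta k,\qquad \sigma\ge(1-\eta)\eta^{2+2\eta}\ge\eta^2/3. \tag{4.4}$$

*Step 4.* Let $W_t=(B_{ff}+sI)/\sigma$ after $t$ rounds, and let $\Psi_t=\operatorname{tr}\phi(W_t)$. Since $W_0\succeq I$, we have $\Psi_0\le2d_1\le2n$. For the analysis, we stop the run as soon as $\Psi_t>e^L-1$.

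If the run has not stopped, then $W_t\succeq I/L$. The next round samples from $W=W_t-bI\succeq W_t/2$, so $\|\chi(W)\|\le6L^2$. The probabilities lie between $32b\chi(W)_{ii}$ and $64b\chi(W)_{ii}\le1$. Lemma 4.4 now shows that the stopped sequence $\Psi_t$ is a nonnegative supermartingale. By the maximal inequality, the run stops with probability at most $2n/(e^L-1)\le\varepsilon/1000$.

Since $\chi(x/2)\le4\chi(x)\le8\phi(x)$, a round adds at most $512b\Psi_t$ points in conditional expectation. So the expected number added in step 4 of the stopped run is at most

$$1024\,\mathbb E\Psi_0\le6144\,\eta k.$$

If the run does not stop, it ends with $s=-\sigma$ and $B_{ff}-\sigma I$ positive definite. Then (2.5) and (4.4) give

$$\mu(\mathcal C)\le\frac{12}{\eta^2\lambda\theta}, \tag{4.5}$$

which is the asserted bound in both cases.

*Probability and cost.* A stopped run has expected size at most $(1+6148\eta)k\le(1+\varepsilon/2)k$. By Markov's inequality, its size is at most $(1+\varepsilon)k$ with probability at least $\varepsilon/4$. The probability that all runs exceed this size is at most $e^{-5}$. The probability that some run stops is at most $0.021$.

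Until a run stops, $\|\Gamma\|\le2L/\sigma\le\Lambda$, so Lemma 4.1 applies. We choose its failure probability so that all estimates in all runs are accurate with probability $0.99$. Together with the failure probability in Lemma 4.2, these exceptional probabilities sum to less than $0.1$.

There are $O(1/\varepsilon)$ runs of $\widetilde O(1/\varepsilon)$ rounds, and each round costs $\widetilde O(\varepsilon^{-3}(\lambda\theta)^{-1/2})$ sweeps. Adding the cost of Lemma 4.2 in case (i) completes the proof. □

The numerical parameters were chosen to keep the proof short. They are not proposed as practical values.

**Remark 4.1.** The parameters $k$ and $K$ can be found by search, because the output can be tested. The trace of $(I-A_{ff})^{2\nu}$ lies between $(1-1/\mu(\mathcal C))^{2\nu}$ and $n$ times this number. Estimating it with $\nu=O(K'\log n)$ distinguishes $\mu(\mathcal C)\le K'$ from $\mu(\mathcal C)\ge2K'$.

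Part (ii) compares the computed splitting with every two-grid method for the same smoother, whatever its coarse variables and however dense its interpolation.

**Corollary 4.6.** *Let $A\preceq I$ be SPD and let $(1+\varepsilon)k<n$. Suppose that some Galerkin two-grid method with $k$ coarse unknowns and one step of the smoother $M=I$ has $A$-norm convergence factor at most $\rho<1$. Then Theorem 4.5(ii) applies with $K=1/(1-\rho)$. When the algorithm succeeds, ideal interpolation from its grid has convergence factor $\rho_\star$ with*

$$\rho_\star^2\le1-\frac{\varepsilon^2k}{cn}(1-\rho).$$

*Proof.* Some nonzero vector in the span of the first $k+1$ eigenvectors is $A$-orthogonal to the given coarse space. Coarse-grid correction leaves it unchanged, and smoothing multiplies its $A$-norm by at least $1-\lambda_{k+1}$. Hence $\lambda_{k+1}\ge1-\rho$. The conclusion follows from the convergence bound after (2.1). □

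### 4.4. General Smoothers

We return to the general measure (2.1). Let $A\preceq X$ be SPD, and suppose that

$$X^{-1}=ZZ^T,\qquad Z\in\mathbb R^{n\times\hat n},$$

where products with $Z$ and $Z^T$ are available. For a sufficiently damped additive subspace correction smoother, take $X=M$. The columns of $Z$ are then scaled $A$-orthonormal bases of the local subspaces. This covers block Jacobi, overlapping Schwarz and additive distributive relaxation. For point or block Gauss–Seidel with diagonal part $D$, take $X=MD^{-1}M^T$ and $Z=M^{-T}D^{1/2}$.

**Theorem 4.7.** *Suppose that some projection $Q$ of rank $n_c$ satisfies $\mu_X(Q,\mathbf e)\le K$ for all $\mathbf e\ne0$. Let $r$ be an integer with $1\le r\le n_c$ and $n_c+r<n$. Given $n_c$, $K$ and $r$, one can select columns of $Z$ that, with probability $0.9$, form a full-rank matrix $S$ with at least $n-n_c-r$ columns and*

$$\mu_X^\star\le cK(\hat n/r)^2.$$

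*Thus there are at most $n_c+r$ coarse variables. The cost is $\widetilde O(K^{1/2}(\hat n/r)^5)$ sweeps with $Z^TAZ$.*

*Proof.* On the kernel of $Q$ we have $\|\mathbf e\|_X^2\le K\|\mathbf e\|_A^2$, so $\lambda_{n_c+1}(X^{-1}A)\ge1/K$. The spectrum of $\hat A=Z^TAZ$ consists of that of $X^{-1}A$ and $\hat n-n$ zeros. Apply Theorem 4.5(ii) to $\hat A$, with $k=\hat n-n+n_c$ and $\varepsilon=r/k$.

Let $S$ consist of the columns of $Z$ indexed by $\mathcal F$. There are at least $n-n_c-r$ of them, and

$$S^TAS=\hat A_{ff}\succeq\frac{r^2}{cK\hat n^2}I.$$

In particular, they are independent. Since $Z^TXZ$ is an orthogonal projector, $S^TXS\preceq I$. The result follows from (2.1). □

If $Z$ is square, $R$ consists of the rows of $Z^{-1}$ indexed by $\mathcal C$. For block Jacobi, each coarse variable is then supported in one block. For overlapping smoothers, the columns of $S$ are local, but we make no claim about the sparsity of $R$.

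## 5. Examples

We now show that neither exponent in (1.1) can be improved, under standard complexity assumptions. In both examples $M=I$ and $A$ is a rational SPD matrix with $A\preceq I$.

### 5.1. The Square Is Necessary

We use the following result of Chlebík and Chlebíková [9]. For every constant $\alpha'$ there is an integer $b$ such that it is NP-hard to approximate a minimum dominating set within a factor $\alpha'$ in graphs of maximum degree less than $b$. Covering problems were used by Natarajan [17] to show that sparse approximation is hard. The additional device here is a tree that multiplies the effect of an uncovered vertex.

**Theorem 5.1.** *For every $\alpha\ge1$ there are constants $c_\alpha,d_\alpha,K_\alpha>0$ such that the following problem is NP-hard for each fixed $K\ge K_\alpha$. Given $A$ and $k$ with $\mu_k\le K$, find a grid with*

$$|\mathcal C|\le\alpha k,\qquad \mu(\mathcal C)\le c_\alpha K^2.$$

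*This holds for matrices with at most $d_\alpha$ nonzeros per row and diagonal entries at least $c_\alpha$.*

*Proof.* Choose $b$ for $\alpha'=2\alpha$. All constants in this proof depend only on $b$. Take a graph of maximum degree less than $b$, and let $\mathcal N(v)$ consist of $v$ and its neighbors. Let $\mathcal T$ be a complete binary tree with root $o$ and $m=2^p-1$ nodes.

Each vertex $v$ owns one block of unknowns $\mathbf z^v\in\mathbb R^{2b}$, and one block $\mathbf x^{v,t}\in\mathbb R^{2b}$ for every $t\in\mathcal T$. Let $\xi^{v,t}$ be the sum of the entries of $\mathbf x^{v,t}$. Let $V$ be the $b\times2b$ Vandermonde matrix with nodes $1,\dots,2b$. Any $b$ of its columns are independent. For each $v$, assign distinct rows $\mathbf g^{w,v}$ of $V$ to the vertices $w\in\mathcal N(v)$. On the vector $\mathbf u$ of all unknowns, define

$$\begin{aligned}
q(\mathbf u)={}&\sum_v\sum_{w\in\mathcal N(v)}\big(\xi^{w,o}-\langle\mathbf g^{w,v},\mathbf z^v\rangle\big)^2+\sum_v\sum_{tt'\text{ edge of }\mathcal T}\big(\xi^{v,t}-\xi^{v,t'}\big)^2\\
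&+\frac1m\sum_v\|\mathbf z^v\|^2+\frac1m\sum_{v,t}\Big\|\mathbf x^{v,t}-\frac{\xi^{v,t}}{2b}\mathbf 1\Big\|^2.
\end{aligned}$$

This form is positive definite. Its matrix has boundedly many nonzeros per row, diagonal entries at least 1, and norm at most some integer $\kappa=\kappa(b)$. Let $A$ be the matrix of $q/\kappa$.

*A dominating set gives a good grid.* Any function $\xi$ on $\mathcal T$ satisfies

$$\sum_t\xi_t^2\le4m\Big(\xi_o^2+\sum_{tt'}(\xi_t-\xi_{t'})^2\Big). \tag{5.1}$$

To see this, write $\xi_t=\sum_j\delta_j$, where $\delta_0=\xi_o$ and $\delta_j$ is the increment at depth $j$ on the path to $t$. By Cauchy–Schwarz, $\xi_t^2\le4\sum_j2^{j/2}\delta_j^2$. An increment at depth $j$ occurs for at most $2^{-j}m$ nodes $t$, and (5.1) follows by summation.

Given a dominating set of size $\ell$, let $\mathcal C$ consist of its blocks $\mathbf z^v$, and let $k=2b\ell$. If $\mathbf u$ vanishes on $\mathcal C$, then the first sum in $q$ contains $(\xi^{w,o})^2$ for every $w$. By (5.1), the first two sums control all the $\xi^{v,t}$. The last two control the remaining components. Hence $\|\mathbf u\|^2\le4m\,q(\mathbf u)$, and

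$$\mu_k\le4\kappa m. \tag{5.2}$$

*A good grid gives a dominating set.* Given any $\mathcal C$, let $\mathcal D$ be the set of vertices that own more than $b$ points of $\mathcal C$. Then $|\mathcal D|\le|\mathcal C|/b$. Suppose that $\mathcal N(w)\cap\mathcal D=\emptyset$ for some $w$. We construct a vector $\mathbf u$ that vanishes on $\mathcal C$.

In each block $\mathbf x^{w,t}$ without C-points, put $\mathbf 1/(2b)$. In each of the at most $b$ other blocks $\mathbf x^{w,t}$, put a coordinate vector at an F-point. Thus $\xi^{w,t}=1$ for all $t$. For $v\in\mathcal N(w)$, the block $\mathbf z^v$ has at least $b$ F-points. Choose $\mathbf z^v$ supported on $b$ of them, so that its product with $\mathbf g^{w,v}$ is 1 and its products with the other rows of $V$ vanish. Its norm is bounded in terms of $b$. Set all other blocks to zero.

The first two sums in $q(\mathbf u)$ vanish, and the last two are $O(1/m)$. On the other hand, $\|\mathbf u\|^2\ge m/(2b)$. We conclude that

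$$\mu(\mathcal C)\ge c_1m^2\quad\text{unless }\mathcal D\text{ is dominating.} \tag{5.3}$$

For $K\ge4\kappa$, take the largest $m=2^p-1$ with $4\kappa m\le K$. Then $m\ge K/(12\kappa)$, so $c_\alpha K^2<c_1m^2$ for a suitable $c_\alpha$. Run a supposed polynomial-time algorithm with $k=2b\ell$ for each $\ell$, and keep the smallest set $\mathcal D$ that is dominating. When $\ell$ is the domination number, (5.2) and (5.3) show that $\mathcal D$ is dominating and has at most $2\alpha\ell$ vertices. This solves the NP-hard approximation problem. □

Since the diagonal of $A$ is bounded above and below, the theorem also holds for damped Jacobi smoothing, with different constants. A randomized algorithm for the problem would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 5.2. The Extra Points Are Necessary

We need two published results. The first is that the following exact cover problem is NP-complete [13]. Given $m$ elements and $m$ triples, with each element in exactly three triples, decide whether some of the triples partition the elements.

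The second is due to Szarek [20, Theorem 1.2]. For an $\ell\times\ell$ matrix with independent standard Gaussian entries and $j\le\ell/2$, the $j$th smallest singular value is at most $c_1j/\sqrt\ell$, except with probability $c_2e^{-c_3j^2}$. The constants are absolute.

**Theorem 5.2.** *Fix $c,\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no randomized polynomial-time algorithm that, given $A$, $k$ and $\varepsilon$ with $\mu_k\le4$ and $\varepsilon k$ a positive integer, finds with probability $0.9$ a grid with*

$$|\mathcal C|\le(1+\varepsilon)k,\qquad \mu(\mathcal C)\le c\,\varepsilon^{-2+\delta}.$$

*In particular, under the same assumption, no constant bound on the measure can be guaranteed with only $k$ points.*

*Proof.* Take an exact cover instance with $m$ large. Fix an integer $p\ge3$ with $4/p<\delta$, and set

$$\varepsilon=m^{-p},\quad L=m^{3p},\quad n=3mL,\quad k=2mL,\quad r=\varepsilon k,\quad d=L/m.$$

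Then $r/d=2m^2\varepsilon\le1/4$, and $r^2/n\to\infty$ as $m\to\infty$.

Give each element its own copy of $\mathbb R^L$ in $\mathbb R^{mL}$. For a triple $\tau$, let $\mathcal V_\tau$ be the sum of the spaces of its three elements. Choose a uniformly random orthonormal basis of each $\mathcal V_\tau$, independently. Let $Z$ be the $mL\times n$ matrix of all these vectors. Then $ZZ^T=3I$.

Let $A$ be a symmetric rational approximation of $Z^TZ/4+\varepsilon^2I$, with error at most $\varepsilon^2/2$ in norm. Such an approximation can be sampled in polynomial time, with negligible failure probability. It is SPD and $A\preceq I$.

If an exact cover exists, its $mL=n-k$ columns are orthonormal. Taking them as $\mathcal F$ gives $\mu_k\le4$.

Suppose that there is no exact cover. We show that, with probability tending to 1,

$$\mu_{k+r}\ge c_4m^{-4}\varepsilon^{-2}=c_4\,\varepsilon^{-2+4/p}. \tag{5.4}$$

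By interlacing, it suffices to prove that every set $\mathcal F$ of $mL-r$ columns of $Z$ has smallest singular value $O(r/d)$.

Fix such an index set, and let $f_\tau$ be its number of columns from the triple $\tau$. Call $\tau$ *full* if $f_\tau\ge3L-d$. Two intersecting full triples supply more than $5L$ vectors in a space of dimension at most $5L$. In that case the columns are dependent and we are done. Otherwise the full triples are disjoint. They do not cover all elements, so they supply at most $mL-3L$ columns. Triples with $f_\tau\le d$ supply at most $L$ more. Since $r<2L$, some triple $\tau$ satisfies

$$d<f<3L-d,\qquad f:=f_\tau.$$

Condition on the bases of all other triples. We may assume that their columns in $\mathcal F$ are independent. Their span has codimension $f+r$ in $\mathbb R^{mL}$. It therefore contains a subspace $\mathcal W\subseteq\mathcal V_\tau$ of codimension $f+r$ in $\mathcal V_\tau$.

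The span of the $f$ columns from $\tau$ is distributed as the range of a $3L\times f$ Gaussian matrix $G$. Split $G$ into its components $G_1$ orthogonal to $\mathcal W$ and $G_2$ in $\mathcal W$. These are independent Gaussian matrices, with $f+r$ rows and at least $d/2$ rows, respectively.

Append $r$ Gaussian columns to $G_1$, and apply Szarek's bound with $j=2r$. Intersecting the resulting singular subspace with $\mathbb R^f$ gives a subspace of dimension $r$ on which

$$\|G_1\mathbf x\|\le2c_1rd^{-1/2}\|\mathbf x\|.$$

The restriction of $G_2$ to this subspace is Gaussian. By the chi-square bound, its squared Frobenius norm is at least $rd/4$, except with probability $e^{-rd/32}$. So the subspace contains a unit vector $\mathbf x$ with $\|G_2\mathbf x\|\ge\sqrt d/2$.

The unit vector $G\mathbf x/\|G\mathbf x\|$ is then within $4c_1r/d$ of $\mathcal W$. It is a combination of the columns from $\tau$ with a coefficient vector of norm 1, while $\mathcal W$ lies in the span of the other columns. Hence the smallest singular value is at most $4c_1r/d$. The exceptional probability is $O(e^{-c_5r^2})$. Since $r^2/n\to\infty$, a union bound over the at most $2^n$ index sets proves (5.4).

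For large $m$, the bound (5.4) exceeds $2c\,\varepsilon^{-2+\delta}$. We can therefore decide exact cover with bounded error by running the supposed algorithm and checking the size and measure of its output. □

The matrices in (5.4) have $k=2n/3$ and $\lambda_{k+1}\ge3/4$. They admit an excellent coarse space of dimension $k$, although every C/F splitting with $(1+\varepsilon)k$ points has measure at least $c_4\varepsilon^{-2+4/p}$. The exponent of $\varepsilon$ in Theorem 4.5(ii) is therefore optimal without any complexity assumption.
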